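\documentclass{article}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{arrows}
\usepackage{tabularx}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\def\calG{\mathcal{G}}
\def\calR{\mathcal{R}}
\def\calW{\mathcal{W}}
\def\ptime{\mathsf{P}}
\def\nl{\mathsf{NL}}
\def\conl{\mathsf{co}\mbox{-}\mathsf{NL}}
\def\nor{\mathrm{NOR}}

\title{Simpler Completeness Proofs for the Schulze and Ranked Pairs Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Schulze method and the ranked pairs method both elect winners from pairwise majority margins in polynomial time. Csar, Lackner, and Pichler showed that recognising a winner is NL-complete for the first and, with fixed tie-breaking, P-complete for the second. We give a simpler proof of this classification. Both lower bounds come from one familiar construction, which splits every vertex of a digraph into an edge. On the split graph, the Schulze method decides reachability and ranked pairs evaluates a Boolean circuit. The earlier P-hardness proof rests on Greenlaw's theorem on greedy acyclic subgraphs and on lexicographic tie-breaking. Ours needs neither: it uses two candidates per gate and a single induction, and it is valid however ties are broken.
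\end{abstract}

\section{Introduction}

When pairwise majorities form cycles, a voting rule has to decide which of them to overrule. The Schulze method~\citep{Schulze} does so by comparing widest paths between candidates. The ranked pairs method~\citep{Tideman} accepts majorities from the strongest to the weakest and skips those that would close a cycle.

\citet{CLP18,CLP25} found that the two rules differ sharply with regard to parallel computation. Winner determination is $\nl$-complete for the Schulze method and can therefore be parallelised efficiently. For ranked pairs with fixed tie-breaking it is $\ptime$-complete. The 2018 proof of the latter result contained an error; the 2025 version gives a correct proof, due to Fitzsimmons, Hassan, and Hemaspaandra.

The two hardness proofs of \citet{CLP25} are unrelated. The first starts from Reachability, deletes some edges, subdivides 2-cycles, and adds a family of relay vertices. The second starts from the Edge Maximal Acyclic Subgraph problem (EMAS), which asks whether the greedy construction of an acyclic subgraph keeps a given edge. This greedy construction is the ranked pairs procedure itself. The reduction turns a question about an edge into a question about the winner, and the simulation of polynomial-time computation is left to a theorem of \citet{Greenlaw}.

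In this paper, one construction takes the place of both reductions and of Greenlaw's theorem: we split each vertex of a digraph into an edge. The Schulze method then follows the paths of the digraph. Ranked pairs, if the digraph is symmetric, keeps the edge of a vertex exactly when it has kept the edge of no earlier neighbour. This is the behaviour of a NOR gate.

\smallskip
\noindent
{\bf Structure and main results.}
Section~\ref{sect:preliminaries} contains the definitions and the three textbook theorems that we use, and Section~\ref{sect:conclusion} concludes. Section~\ref{sect:complexity} proves the following.
\\[1.1ex]
$\bullet$ Winner determination for the Schulze method is $\nl$-complete. The earlier proof is already short, and our savings here are modest: the algorithm guesses no path widths, and the reduction needs no special treatment of 2-cycles or of the edges entering the source.
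\\[1.1ex]
$\bullet$ Winner determination for ranked pairs is $\ptime$-complete under every polynomial-time tie-breaking rule. This is where we save most, since one short reduction leads all the way from circuits to elections.

\smallskip
\noindent
{\bf Related work.}
The ingredients of our proofs are known. \citet{BFH} proved that membership in the Schwartz set is $\nl$-complete; this set consists of the Schulze winners when all edge weights are equal. Our upper bound applies the reachability test for the Schwartz set at every weight threshold. A related description of the Schulze winners by iterated Schwartz sets is proved by \citet{FGN}. From the $\nl$-hardness proof of \citet{CLP25} we keep two ideas: the target is connected to all vertices, and the distinguished candidate has a single, light incoming edge.

Vertex splitting is the construction by which \citet{Karp} reduced Vertex Cover to Feedback Arc Set. The true gates of a NOR circuit form the lexicographically first maximal independent set of its underlying graph; see \citet{Cook} and \citet{GHR} for the $\ptime$-completeness of that problem. Our $\ptime$-hardness proof is thus a greedy counterpart of Karp's reduction. \citet{FHH} use the same independent set problem to prove committee rules $\ptime$-hard, also without relying on tie-breaking, and \citet{HH} study greedy edge selection more generally. To our knowledge, Greenlaw's proof for EMAS also replaces NOR gates by gadgets. We have not been able to compare his gadget with ours, and we claim no priority for the gadget itself.

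\section{Preliminaries}
\label{sect:preliminaries}

In a digraph, a vertex $x$ \emph{reaches} a vertex $y$ if there is a directed path from $x$ to $y$.

\subsection{Voting}

A preference profile is a list of weak orders on a set $A$ of candidates, one for each voter. The \emph{margin} of $(x,y)$ is the number of voters who strictly prefer $x$ to $y$, minus the number who strictly prefer $y$ to $x$. The \emph{weighted tournament graph} $\calW=(A,E,\mu)$ has the pairs of positive margin as its edges and their margins as its weights. Thus $E$ is asymmetric, weights are positive integers, and non-adjacent candidates have margin $0$.

The \emph{width} of a path is the least weight of its edges. For $x\neq y$, let $p(x,y)$ be the largest width of a path from $x$ to $y$, or $0$ if there is no such path. We say that $x$ \emph{beats} $y$ if $p(x,y)>p(y,x)$. The \emph{Schulze winners} are the unbeaten candidates.

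The \emph{ranked pairs method} examines all ordered pairs of distinct candidates by non-increasing margin. Pairs of equal margin are ordered by a \emph{tie-breaking rule}, for instance lexicographically with respect to a fixed order of the candidates. A pair $(x,y)$ is \emph{rejected} if the pairs locked so far contain a path from $y$ to $x$; otherwise it is \emph{locked}. In the end the locked pairs form a linear order. The winner is its top element, the only candidate that no locked pair enters.

\subsection{Complexity Classes}

Hardness refers to log-space many-one reductions. We use three classical results.

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textsc{Reachability} is $\nl$-complete \citep{Jones}: given a digraph and vertices $s\neq t$, does $s$ reach $t$?
\item $\nl=\conl$ \citep{Immerman,Szelepcsenyi}.
\item \textsc{Circuit Value} is $\ptime$-complete \citep{Ladner,GHR}: given a topologically sorted circuit with gates $0,1,\neg,\vee,\wedge$, is its last gate true?
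\end{enumerate}

We take (iii) in its usual NOR form. A \emph{NOR circuit} has gates $1,\dots,n$. Gate $i$ has a set $I_i\subseteq\{1,\dots,i-1\}$ of inputs and is true if and only if none of them is true. Every gate in (iii) can be replaced by at most three NOR gates, as
\begin{gather*}
1=\nor(),\qquad 0=\nor(1),\qquad \neg x=\nor(x),\\
x\vee y=\neg\nor(x,y),\qquad x\wedge y=\nor(\neg x,\neg y).
\end{gather*}
Appending a negation shows that it is $\ptime$-hard to decide whether gate $n$ of a NOR circuit is \emph{false}.

\section{Computational Complexity}
\label{sect:complexity}

For either of the two rules $\calR$, we consider the following problem.

\begin{center}
{\small
\begin{tabularx}{0.98\columnwidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{$\calR$ Winner Determination}} \\
\midrule
{\bf Instance:} & a weighted tournament graph $\calW$ and one of its candidates, $c$ \\
{\bf Question:} & Is $c$ among the candidates that $\calR$ elects in $\calW$? \\
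\bottomrule
\end{tabularx}
}
\end{center}

\begin{theorem}[\citealp{CLP25}]
\label{thm:schulze}
\textsc{Schulze Winner Determination} is complete for $\nl$.
\end{theorem}

\begin{theorem}[\citealp{CLP25}, for lexicographic tie-breaking]
\label{thm:rp}
Under every tie-breaking rule computable in polynomial time, \textsc{Ranked Pairs Winner Determination} is complete for $\ptime$.
\end{theorem}

The definition of ranked pairs is a polynomial-time algorithm, which gives the upper bound in Theorem~\ref{thm:rp}. We prove the other three bounds in turn.

\medskip
\noindent
For {\bf NL-membership}, write $x\to_w y$ if $x$ reaches $y$ along edges of weight at least $w$. A candidate $b$ beats $c$ if and only if some edge weight $w$ satisfies $p(b,c)\geq w>p(c,b)$. Hence $c$ is a Schulze winner if and only if
\[
c\to_w b \quad\text{or}\quad b\not\to_w c
\qquad\text{for all $b\neq c$ and all edge weights $w$.}
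\]
A nondeterministic machine runs through the pairs $(b,w)$, which it stores as pointers into the input. For each pair it chooses one of the two statements and verifies it. By (i) and (ii), logarithmic space suffices. \hfill$\Box$

\medskip
\noindent
Both lower bounds use the {\bf split graph} $\calW(\calG)$ of a loopless digraph $\calG$ on the vertices $1,\dots,n$. Its candidates are $a_1,b_1,\dots,a_n,b_n$, and it has
\begin{itemize}[leftmargin=*]
\item an edge $e_i=(a_i,b_i)$ of weight $2(n-i)+4$ for every vertex $i$ of $\calG$;
\item an edge $(b_i,a_j)$ of weight $2n+4$, called a \emph{link}, for every edge $(i,j)$ of $\calG$.
\end{itemize}
The distinguished candidate is always $c=b_n$. Figure~\ref{fig:split} shows an example.

The split graph is computable in logarithmic space, and it is asymmetric because $\calG$ has no loops. The links are its heaviest edges, followed by $e_1,\dots,e_n$ in this order. Moreover, $e_i$ is the only edge leaving $a_i$ and the only edge entering $b_i$. So for $i\neq j$, candidate $b_i$ reaches $b_j$ if and only if $i$ reaches $j$ in $\calG$.

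\begin{figure}
\centering
\begin{tikzpicture}[->,>=stealth',shorten >=1pt,semithick,
  cand/.style={circle,draw,inner sep=2pt}]
\node[cand] (a1) at (0,1.7) {$a_1$};
\node[cand] (a2) at (2.8,1.7) {$a_2$};
\node[cand] (a3) at (5.6,1.7) {$a_3$};
\node[cand] (b1) at (0,0) {$b_1$};
\node[cand] (b2) at (2.8,0) {$b_2$};
\node[cand,label=right:{$=c$}] (b3) at (5.6,0) {$b_3$};
\path (a1) edge node[left] {8} (b1)
      (a2) edge[dashed] node[left] {6} (b2)
      (a3) edge node[right] {4} (b3)
      (b1) edge (a2)
      (b2) edge (a1)
      (b2) edge (a3)
      (b3) edge (a2);
\end{tikzpicture}
\caption{The split graph of $1\leftrightarrow2\leftrightarrow3$. The unlabelled edges are the links, of weight 10. Ranked pairs rejects the dashed edge and locks the others.}
\label{fig:split}
\end{figure}

\medskip
\noindent
For {\bf NL-hardness}, take an instance $(\calG,s,t)$ of \textsc{Reachability}, without loops and numbered so that $s=n$ and $t=1$. Add the edges $(1,j)$ for all $j\neq1$; edges leaving the target do not affect the answer. In the split graph of the resulting digraph, $b_1$ reaches $a_j$ and $b_j$ for all $j\neq 1$.

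If $s$ does not reach $t$, then $c$ does not reach $b_1$. Since $b_1$ reaches $c$, it beats $c$.

If $s$ reaches $t$, then $c$ reaches $a_1$ and $b_1$, and hence all other candidates. A simple path starting in $c$ avoids the unique lightest edge $e_n$, whereas every path ending in $c$ uses it. So $c$ beats all other candidates and is the only Schulze winner. This proves Theorem~\ref{thm:schulze}. \hfill$\Box$

\medskip
\noindent
For {\bf P-hardness}, take a NOR circuit with gates $1,\dots,n$. Let $\calG$ have both edges $(i,j)$ and $(j,i)$ whenever $j\in I_i$. Form $\calW(\calG)$ and add an edge of weight $2$ from $c$ to every other candidate not yet adjacent to it. Then $c$ has an edge to every other candidate except $a_n$.

However ties are broken, ranked pairs begins with the links. It locks them all, since they run from $b$-candidates to $a$-candidates and so form no cycle. Next it examines $e_1,\dots,e_n$. We show by induction on $i$ that
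\[
\text{$e_i$ is locked if and only if gate $i$ is true.}
\]
\begin{itemize}[leftmargin=*]
\item If gate $i$ is false, it has a true input $j$. The path $(b_i,a_j,b_j,a_i)$ is already locked, so $e_i$ is rejected.
\item If gate $i$ is true, every locked edge leaving $b_i$ is a link to some $a_j$, where $j$ is a false input of $i$ or $j>i$. In both cases $e_j$ has not been locked, so no locked edge leaves $a_j$. Hence no locked path leads from $b_i$ to $a_i$, and $e_i$ is locked.
\end{itemize}

If gate $n$ is true, the locked edge $e_n$ enters $c$, and $c$ loses. If gate $n$ is false, $e_n$ is rejected, so a locked path leads from $c$ to $a_n$. As no other edge enters $c$, all edges leaving $c$ are locked. Thus, once all edges have been examined, $c$ has a locked path to every other candidate. Every later pair $(x,c)$ is rejected, and $c$ wins. This proves Theorem~\ref{thm:rp}. \hfill$\Box$

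\begin{example}
{\em
The circuit with $I_1=\emptyset$, $I_2=\{1\}$, $I_3=\{2\}$ has the values true, false, true. Figure~\ref{fig:split} shows its election without the edges of weight 2. After the links, ranked pairs locks $e_1$ and rejects $e_2$ because of the path $(b_2,a_1,b_1,a_2)$. Now $a_2$ is a dead end, so $e_3$ is locked and $c$ loses. Under the Schulze method $c$ wins, as the graph is strongly connected and $e_3$ is its lightest edge.
\hfill$\diamond$
}
\end{example}

\noindent
We close this section with three remarks. The first two cover the variants also treated by \citet{CLP25}.

\smallskip
\noindent
{\bf Unique winners.}
Deciding whether $c$ is the only Schulze winner is $\nl$-complete as well. Our reduction applies unchanged. For membership, verify that $c$ wins and, using (ii), that each other candidate does not.

\smallskip
\noindent
{\bf Profiles as input.}
Both theorems remain true if the input is a preference profile. Margins can be counted in logarithmic space, which gives the upper bounds. For the lower bounds we use the construction of \citet{McGarvey}. For each edge $(x,y)$ of weight $2k$, list the other candidates as $z_1,\dots,z_r$ and create $k$ copies of each of the votes
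\[
x\succ y\succ z_1\succ\dots\succ z_r
\qquad\text{and}\qquad
z_r\succ\dots\succ z_1\succ x\succ y .
\]
These add $2k$ to the margin of $(x,y)$ and cancel in all other comparisons. Our weights are even and at most $2n+4$, so the profile can be written in logarithmic space.

\smallskip
\noindent
{\bf The use of $\nl=\conl$.}
Any proof of Theorem~\ref{thm:schulze} also yields (ii), because the complement of \textsc{Reachability} reduces directly to the Schulze problem. Given a loopless instance $(\calG,s,t)$, delete the edges entering $s$. Add a new vertex $z$, the edge $(z,t)$, and edges from $t$ to all vertices other than $s$ and $t$, including $z$. This does not change whether $s$ reaches $t$. Number the vertices so that $t$ is last, and form the split graph. There, $c$ reaches all other candidates except $a_s$ and $b_s$, and as before it beats those that it reaches. So $c$ wins if and only if neither $a_s$ nor $b_s$ reaches $c$, that is, if and only if $s$ does not reach $t$.

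\section{Conclusion and Directions for Future Work}
\label{sect:conclusion}

One graph with two candidates per vertex accounts for the hardness of both rules, and it shows where they differ. For the Schulze method every edge $e_i$ is always available, so only reachability matters. For ranked pairs, locking $e_i$ excludes the edges of later neighbours, and this supplies negation. Our profiles have polynomially many voters. A natural next step is to look for equally short proofs when the number of voters is a small constant.

\end{document}
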